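\documentclass[10pt,a4paper]{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,enumerate,algorithm,algpseudocode,hyperref}

\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}[lem]{Proposition}
\newtheorem{coro}[lem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\id}{\mathsf{Id}}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\dv}{\mathrm{div}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ve}{\varepsilon}
\newcommand{\vr}{\varrho}
\newcommand{\vt}{\vartheta}
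\newcommand{\bs}{\boldsymbol}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\jp}[1]{\langle #1\rangle}
\newcommand{\hf}{{\frac12}}

\title[Optimal rates for granular medium equations]{Optimal convergence rates of the proximal splitting particle method for granular medium equations\\ with nonsmooth potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the proximal splitting particle method for the equation
\[
\partial_t\mu=\dv(\mu\nabla V)+\dv(\mu(\nabla W*\mu))+\Delta\mu\,.
\]
With $N$ particles and time step $\tau$, we prove that the law of one particle stays within $2$-Wasserstein distance $C(\tau+N^{-1})$ of the solution, uniformly in time. The potentials need only satisfy a convexity condition and grow polynomially. They may be non-differentiable, and $W$ may be arbitrarily strongly attractive or mildly repulsive. Both orders are optimal, $\tau$ and $N$ can be chosen independently, and $C$ is polynomial in the dimension. The earlier bound of Benko, Chlebicka, Endal and Miasojedow for this method has order $N^{a}\sqrt\tau+N^{-1/2}$ with $a\geq1/2$.
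\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

We determine the rate of convergence of a particle splitting algorithm for the granular medium equation
\begin{equation}\label{eq:model}
\partial_t\mu=\dv(\mu\nabla V)+\dv(\mu(\nabla W*\mu))+\Delta\mu\quad\text{in }\R^d\times(0,\infty)\,,\qquad \mu(\cdot,0)=\mu_0\,,
\end{equation}
with confinement potential $V$ and even interaction potential $W$. This equation is the Wasserstein gradient flow \cite{AGS} of
\[
\cF[\mu]:=\int V\dd\mu+\frac12\iint W(x-y)\dd\mu(x)\dd\mu(y)+\int\mu\log\mu\dd x\,.
\]
For $\bs x=(x^1,\dots,x^N)\in\R^{dN}$ put
\[
\Psi(\bs x):=\sum_{i=1}^NV(x^i)+\frac1{2N}\sum_{i,j=1}^NW(x^i-x^j)\,.
\]
The particle system associated with \eqref{eq:model} is
\begin{equation}\label{eq:particles}
\mathrm d\bX_t=-\nabla\Psi(\bX_t)\dd t+\sqrt2\dd\bs B_t\,,\qquad \bX_0\sim\mu_0^{\otimes N}\,,
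\end{equation}
where $\bs B=(B^1,\dots,B^N)$ is a Brownian motion. We write $\bs\mu_t$ for the law of $\bX_t$ and $\mu^N_t$ for the law of $X^1_t$. For large $N$ the particles follow the independent McKean--Vlasov processes
\begin{equation}\label{eq:mkv}
\mathrm dY^i_t=-(\nabla V+\nabla W*\mu_t)(Y^i_t)\dd t+\sqrt2\dd B^i_t\,,\qquad Y^i_0=X^i_0\,,
\end{equation}
whose common law $\mu_t$ solves \eqref{eq:model}.

Benko, Chlebicka, Endal and Miasojedow \cite{BCEM} discretize \eqref{eq:particles} by alternating a proximal step for $\Psi$ with a Gaussian step, see Algorithm~\ref{alg}. Let $\vr^N_k$ be the law of one particle after $k$ steps of length $\tau$. They treat $C^1$ potentials of polynomial growth, with $V$ strongly convex and $W$ convex and radial. For $t\in((k-1)\tau,k\tau]$ their main result \cite[Theorem~2]{BCEM} has the form
\begin{equation}\label{eq:old}
W_2^2(\vr^N_k,\mu_t)\leq C\min\Big\{(1+t)N^{\frac{\tilde q+1}2}\tau,\ \mathrm e^{-\lambda t/2}+N^{\frac{\tilde q+1}2}\tau\Big\}+\frac CN\,,
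\end{equation}
where $\tilde q\geq1$ is a growth exponent. It combines variational estimates in the spirit of \cite{Bernton,DMM} with synchronous coupling \cite{Sznitman,Malrieu,CGM}. We show that at the grid times the right-hand side can be replaced by $C(\tau^2+N^{-2})$, for a larger class of potentials.

Split-step, backward and tamed particle schemes for superlinear drifts are also analysed in \cite{ChDR,BaoHao,SNKR}, by pathwise couplings which do not go below $N^{-1/2}$. A bias of order $\tau+N^{-1}$ was obtained on bounded time intervals by Bencheikh and Jourdain, for smooth coefficients \cite{BJ1} and for one-dimensional rank-based models, whose drift is discontinuous \cite{BJ2}. In continuous time, Lacker \cite{Lacker} proved the rate $N^{-1}$ for the marginals when the interaction force is bounded or Lipschitz. The uniform-in-time versions \cite{LLF,AL} require the interaction to be small. Arnese and Lacker \cite[Section~2.3]{AL} ask whether this can be avoided in the convex case, as it can at equilibrium \cite{RW}. Without interaction, Pedrotti and Whalley \cite{PW} show that the stationary $W_2$-bias of the Langevin algorithm is of order $\tau$ when $V$ is strongly convex and $\nabla V$ is Lipschitz. The closest nonsmooth result we know is due to Xin and Zhang \cite{XZ}. They allow an additional convex Lipschitz term in $V$ and obtain a stationary bias of order $\tau$, up to a squared logarithm, for the Moreau--Yosida algorithm. Our discretization estimate holds along the whole evolution, has no logarithmic loss, allows polynomial growth, and is uniform in the number of particles.

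Write $\jp x:=1+|x|$, and call $f$ \emph{$\alpha$-convex} if $f-\frac\alpha2|\cdot|^2$ is convex. We assume the following for some $\lambda>0$, $\kappa\geq0$ and $L,q\geq1$.
\begin{description}
\item[(V)] $V:\R^d\to\R$ is $(\lambda+\kappa)$-convex and $|\nabla V(x)|\leq L\jp x^q$ for a.e.\ $x$.
\item[(W)] $W:\R^d\to\R$ is even, $(-\kappa)$-convex, and $|\nabla W(x)|\leq L\jp x^q$ for a.e.\ $x$.
\end{description}
Two remarks explain their scope.
\begin{enumerate}[\it (i)]
\item The potentials of \cite[Theorem~2]{BCEM} satisfy (V) and (W) with $\kappa=0$.
\item Kinks and moderate repulsion are allowed. With $V=\frac12|x|^2$ or $V=\frac12|x|^2+|x|$ one may take $W=|x|$, $W=\frac12\max\{|x|,|x|^3\}$ or $W=\frac13|x|^3-\frac18|x|^2$. The last two interactions are simulated in \cite{BCEM} but lie outside the hypotheses of its theorems.
\end{enumerate}

\medskip
\noindent{\bf Algorithm.} Let $\prox^a_f(x):=\operatorname{arg\,min}_y\{f(y)+\frac1{2a}|x-y|^2\}$ for $a>0$, and $\prox^0_f:=\id$. We denote by $\bs\vr_k$ the law of the output $\bX_k$ of the following algorithm from \cite{BCEM}, and by $\vr_k^N$ its first marginal.

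\begin{algorithm}[H]
\caption{Proximal splitting particle method}\label{alg}
\begin{algorithmic}
\State Draw $\bX_0\sim\mu_0^{\otimes N}$
\For{$k=0,1,\dots$}
\State $\bX_{k+\hf}:=\prox^\tau_\Psi(\bX_k)$
\State $\bX_{k+1}:=\bX_{k+\hf}+\bs Z_{k+1}$, with an independent $\bs Z_{k+1}\sim\mathcal N(0,2\tau\,\id)$
\EndFor
\end{algorithmic}
\end{algorithm}

\noindent{\bf Main result.}

\begin{theo}\label{thm:main}
For every $q\geq1$ there are $m,c\geq2$, depending only on $q$, with the following property. Let $V,W$ satisfy {\rm(V)} and {\rm(W)}, let $\mu_0\in\cP_m(\R^d)$, and let $\mu$ be the gradient flow solution of \eqref{eq:model}. Then for all $N\geq1$ and $\tau\in(0,1]$
\[
\sup_{k\geq0}W_2(\vr^N_k,\mu_{k\tau})\leq C\Big(\tau+\frac1N\Big)\,,
\]
where
\begin{equation}\label{eq:C}
C=\big(2+d+L+\kappa+\lambda^{-1}+\mu_0(|\cdot|^m)\big)^c\,.
\end{equation}
\end{theo}

We add some comments.
\begin{enumerate}[\it (i)]
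\item Neither order can be improved, even for quadratic potentials (Proposition~\ref{prop:sharp}).
\item Accuracy $\epsilon$ at a given time needs $O(\epsilon^{-1})$ particles and $O(\epsilon^{-1})$ steps. Their product is $O(\epsilon^{-2})$, against $O(\epsilon^{-5-\tilde q})$ from \eqref{eq:old}.
\item If $W\equiv0$, then $\vr^N_k$ does not depend on $N$ and the bound is $C\tau$. This doubles the order in \cite[Theorem~1]{BCEM}.
\item We use more moments of $\mu_0$ than \cite{BCEM}, but no density or finite energy. Corollary~\ref{cor} treats data in $\cP_2$ and times between grid points.
\end{enumerate}

The proof has two independent parts. For the error in $N$ (Theorem~\ref{thm:chaos}), we show that the force on a particle fluctuates by $N^{-1/2}$, and that this particle is independent of all the others up to $N^{-1/2}$ in a Hellinger-type distance. The bias is the product of these two quantities. For the error in $\tau$ (Theorem~\ref{thm:time}), we deform the scheme with step $2h$ into the scheme with step $h$. The deformation is driven by an alternating sum of forces, and only the conditional mean of this sum given the current state affects the law. Euler's transformation of alternating series splits the sum into local pieces that would have conditional mean zero if the one or two particles involved moved freely. Freeing them for a few steps changes the law by $O(\sqrt h)$, whatever $N$ is, while convexity bounds the total size of the pieces by $O(h^{-1/2})$.

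Several ingredients are borrowed. Removing a particle is the cavity method of statistical physics. Estimating the conditional drift of a marginal is the starting point of \cite{Lacker}. Lemma~\ref{lem:girsanov} is a coupling by change of measure in the sense of \cite{ATW}. Keeping the Hessian as a weight in an energy estimate, so that only its average has to be bounded, is also central in \cite{XZ}.

\medskip
\noindent{\bf Organization.} Section~\ref{sec:prelim} gives moment bounds and reduces the problem to smooth potentials. Section~\ref{sec:chaos} treats the error in $N$. Section~\ref{sec:time} treats the error in $\tau$ and ends with the proof of Theorem~\ref{thm:main}. Optimality and extensions are discussed in Section~\ref{sec:comments}. Three deterministic lemmas are deferred to the Appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and conventions}
We write $\cP_m$ for the probability measures with finite $m$th moment, $\nu(f)=\int f\dd\nu$, and $\|A\|_p=(\E|A|^p)^{1/p}$. Unless stated otherwise, $p\geq2$ is arbitrary. The Euclidean norm on $\R^{dN}$ is not normalized. The heat semigroup $P_s$ is convolution with $\mathcal N(0,2s\,\id)$.

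The letter $C$ denotes a quantity of the form \eqref{eq:C}, in which $m$ and $c$ depend only on $q$ and on fixed exponents such as $p$. It may change from line to line. It never depends on $N$, on time, on the step size, or on second or higher derivatives of the potentials. Estimates stated for all $p$ are in the end used for finitely many $p$, determined by $q$. Note that (V) forces $\lambda+\kappa\leq2^qL$.

For nonnegative variables $\chi_l$ adapted to a filtration $(\cA_l)$ we use the standard inequalities \cite{Burkholder}
\begin{equation}\label{eq:burk}
\frac1p\Big\|\sum_l\E[\chi_l|\cA_{l-1}]\Big\|_p\leq\Big\|\sum_l\chi_l\Big\|_p\leq C\Big\|\sum_l\E[\chi_l|\cA_{l-1}]\Big\|_p+C\big\|\max_l\chi_l\big\|_p\,.
\end{equation}

The functions $\widetilde V:=V-\frac{\lambda+\kappa}2|\cdot|^2$ and $\widetilde W:=W+\frac\kappa2|\cdot|^2$ are convex. Since a variance is at most a second moment, the maps
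\begin{equation}\label{eq:convex}
\Psi\,,\qquad V+W*\nu\,,\qquad L^2\ni Y\mapsto\E V(Y)+\tfrac12\E W(Y-Y')\qquad\text{are $\lambda$-convex.}
\end{equation}
Here $\nu$ is a probability measure with enough moments and $Y'$ is an independent copy of $Y$. In particular, $\prox^a_\Psi$ is $(1+\lambda a)^{-1}$-Lipschitz.

\subsection{On the notion of solution}
The functional $\cF$ is proper, lower semicontinuous and bounded below on $\cP_2$. By \eqref{eq:convex} it is $\lambda$-convex along generalized geodesics. Hence \cite[Theorem~11.2.1]{AGS} gives, for each $\mu_0\in\cP_2$, a unique curve starting at $\mu_0$ such that
\begin{equation}\label{eq:evi}
\tfrac12\tfrac{\mathrm d}{\mathrm dt}W_2^2(\mu_t,\nu)+\tfrac\lambda2W_2^2(\mu_t,\nu)\leq\cF[\nu]-\cF[\mu_t]\qquad\text{for all $\nu\in\cP_2$ and a.e.\ }t\,.
\end{equation}
This is the gradient flow solution. The flow contracts $W_2$ by the factor $\mathrm e^{-\lambda t}$. We define $\bs\mu_t$ in the same way, with the potential $\Psi$ on $\R^{dN}$ and no interaction term.

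We call the data \emph{regular} if $\mu_0$ has compact support and $V,W$ are smooth with bounded derivatives of all orders $\geq2$. In this case the following facts are classical. Equations \eqref{eq:particles} and \eqref{eq:mkv} have strong solutions, with laws $\bs\mu_t$ and $\mu_t$. We have $\mu^N_t\to\mu_t$ as $N\to\infty$ \cite{Sznitman}. For fixed $N$ and $t=k\tau$, we have $\bs\vr_k\to\bs\mu_t$ as $\tau\to0$ \cite{HMS}.

\subsection{Moment bounds and regularization}
For $h\in(0,\frac12]$ and $\theta\in[0,1]$ consider the Markov chain
\begin{equation}\label{eq:chain}
\bX_{l+\hf}=\prox^{a_l}_\Psi(\bX_l)\,,\qquad\bX_{l+1}=\bX_{l+\hf}+\bs Z_{l+1}\,,\qquad a_l:=h\big(1+(-1)^l\theta\big)\,,
\end{equation}
with $\bX_0\sim\mu_0^{\otimes N}$ and independent $\bs Z_l\sim\mathcal N(0,2h\,\id)$. For $\theta=0$ it is Algorithm~\ref{alg} with step $h$. For $\theta=1$ its even iterates form Algorithm~\ref{alg} with step $2h$. Let $\cA_l:=\sigma(\bX_0,\bs Z_1,\dots,\bs Z_l)$ and $K:=2\lceil1/(2h)\rceil$, so that $1\leq Kh\leq2$. A \emph{block} is a set $I=\{n_0,\dots,n_0+K\}$, where $n_0\geq0$ is a multiple of $K$.

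\begin{lem}\label{lem:moments}
For regular data, every block $I$ and every $i$,
\[
\Big\|\max_{l\in I}\big(|X^i_l|+|X^i_{l+\hf}|\big)\Big\|_p\leq C\qquad\text{and}\qquad\sup_{t\geq0}\big(\mu^N_t(|\cdot|^p)+\mu_t(|\cdot|^p)\big)\leq C\,.
\]
\end{lem}

\begin{proof}
The minimizer $x^*$ of $V$ satisfies $|x^*|\leq L/\lambda$, and $\bs x^*=(x^*,\dots,x^*)$ minimizes $\Psi$. Let $A_l$ be either $N^{-1/2}(\bX_l-\bs x^*)$ or $X^i_l-X^j_l$. In both cases
\[
|A_{l+\hf}|\leq(1+\lambda a_l)^{-1}|A_l|\,.
\]
In the second case this holds because every particle is moved by the same map $\prox^{a_l}_{V+W*\nu}$, where $\nu$ is the empirical measure of $\bX_{l+1/2}$.

Next, $A_{l+1}=A_{l+1/2}+\zeta_{l+1}$, where $\zeta_{l+1}$ is centered, independent of $\cA_l$, and $\|\zeta_{l+1}\|_p^2\leq Ch$. The function $s\mapsto\|A_{l+1/2}+s\zeta_{l+1}\|_p^2$ has zero derivative at $0$ and second derivative at most $2(p-1)\|\zeta_{l+1}\|_p^2$. Therefore $\|A_{l+1}\|_p^2\leq(1+\lambda a_l)^{-2}\|A_l\|_p^2+Ch$. As $a_l\geq h$ for even $l$, we get $\sup_l\|A_l\|_p\leq C$.

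Summing $|A_{l+1}|^2\leq|A_l|^2+2A_{l+1/2}\cdot\zeta_{l+1}+|\zeta_{l+1}|^2$ and using the Burkholder--Davis--Gundy (BDG) inequality gives $\|\max_I|A_l|\|_p\leq C$. The first claim follows from $|x^i|\leq\frac1N\sum_j|x^i-x^j|+N^{-1/2}|\bs x|$. For the second, take $\theta=0$, let $h\to0$ and then $N\to\infty$, and apply Fatou's lemma.
\end{proof}

\begin{lem}\label{lem:reduction}
It suffices to prove Theorems~\ref{thm:main}, \ref{thm:chaos} and~\ref{thm:time} for regular data.
\end{lem}

\begin{proof}
Both the flows and the algorithm are contractions, so by truncation we may assume that $\mu_0$ has compact support. For $f\in\{\widetilde V,\widetilde W\}$ and $\ve\leq1$, let $f^\ve$ be the Moreau envelope $\min_y\{f(y)+\frac1{2\ve}|\cdot-y|^2\}$ convolved with an even mollifier supported in the ball of radius $\ve$. Then $f^\ve$ is convex, has bounded derivatives of orders $\geq2$, and satisfies
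\[
|\nabla f^\ve|\leq C\jp\cdot^q\,,\qquad f-C\ve\jp\cdot^{2q}\leq f^\ve\leq f+\ve\,.
\]
Restoring the quadratic parts gives regular potentials that satisfy (V) and (W) with $C$ in place of $L$. Let $\cF^\ve$ and $\mu^\ve$ be the corresponding energy and flow. Adding the two inequalities \eqref{eq:evi} (see \cite[Lemma~4.3.4]{AGS}) and using Lemma~\ref{lem:moments}, we get
\[
\tfrac12\tfrac{\mathrm d}{\mathrm dt}W_2^2(\mu_t,\mu^\ve_t)\leq(\cF-\cF^\ve)[\mu^\ve_t]+(\cF^\ve-\cF)[\mu_t]\leq C\ve\,.
\]
Thus $\mu^\ve_t\to\mu_t$, and likewise $\bs\mu^\ve_t\to\bs\mu_t$ for fixed $N$. The proximal maps converge locally uniformly, so the iterates of the algorithm converge almost surely. The estimates pass to the limit by lower semicontinuity of $W_2$.
\end{proof}

In all lemmas, propositions and proofs of Sections~\ref{sec:chaos} and~\ref{sec:time} the data are regular.

\section{Propagation of chaos with the rate $1/N$}\label{sec:chaos}

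\begin{theo}[Propagation of chaos]\label{thm:chaos}
Under the assumptions of Theorem~\ref{thm:main}, $\ \sup_{t\geq0}W_2(\mu^N_t,\mu_t)\leq C/N$.
\end{theo}

For probability measures $\sP,\sQ$ with densities $f,g$ with respect to a common measure, put
\[
\sH_p(\sP,\sQ):=\|f^{1/p}-g^{1/p}\|_{L^p}\,.
\]
This is a metric, and $\sH_p^p\leq\|f-g\|_{L^1}$. It does not increase under pushforward, because $|a^{1/p}-b^{1/p}|^p$ is convex and $1$-homogeneous in $(a,b)$.

\begin{lem}\label{lem:change}
Let $F$ be a vector-valued measurable function and $\cG$ a sub-$\sigma$-field.
\begin{enumerate}[(i)]
\item $\|F\|_{L^p(\sP)}\leq3\|F\|_{L^p(\sQ)}+C\|F\|_{L^{2p}(\sP)}\,\sH_{4p}^2(\sP,\sQ)$.
\item If $\E_\sQ[F|\cG]=0$, then $\|\E_\sP[F|\cG]\|_{L^2(\sP)}\leq C\|F\|_{L^4(\sP+\sQ)}\,\sH_4(\sP,\sQ)$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\sM=\frac12(\sP+\sQ)$, and write $\sP=(1+\delta)\sM$ and $\sQ=(1-\delta)\sM$. The mean value theorem gives $\|\delta\|_{L^p(\sM)}\leq p\,\sH_p(\sP,\sQ)$.

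We have $\sP\leq3\sQ$ on $\{\delta\leq\frac12\}$, and $\sP(\delta>\frac12)\leq2\|2\delta\|_{L^{4p}(\sM)}^{4p}$. H\"older's inequality yields {\it(i)}.

In {\it(ii)} the assumption reads $\E_\sM[F(1-\delta)|\cG]=0$. With $\bar\delta=\E_\sM[\delta|\cG]$ it follows that
\[
\E_\sP[F|\cG]=\frac{2\,\E_\sM[F\delta|\cG]}{1+\bar\delta}\qquad\sP\text{-a.s.}
\]
On $\{\bar\delta\geq-\frac12\}$ the $L^2(\sP)$ norm of this function is at most $\sqrt8\,\|F\|_{L^4(\sM)}\|\delta\|_{L^4(\sM)}$. The complement has $\sP$-measure at most $16\|\delta\|^4_{L^4(\sM)}$, and there we use the H\"older and Jensen inequalities.
\end{proof}

\begin{lem}\label{lem:girsanov}
Let $\mathrm d\bs R_t=(-\nabla\Psi(\bs R_t)+\bs\beta_t)\dd t+\sqrt2\dd\bs B_t$ and $\bs R_0=\bX_0$, where $\bs\beta$ is progressively measurable for a filtration in which $\bs B$ is a Brownian motion. Then for all $t\geq0$
\[
\|\bs R_t-\bX_t\|_p+\sH_p(\Law(\bs R_t),\bs\mu_t)\leq C\sup_{s\geq0}\|\bs\beta_s\|_{2p}\,.
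\]
\end{lem}

\begin{proof}
Denote the supremum by $\ve$. By \eqref{eq:convex}, $|\bs R_t-\bX_t|\leq\int_0^t\mathrm e^{-\lambda(t-s)}|\bs\beta_s|\dd s$, so $\|\bs R_t-\bX_t\|_{2p}\leq\ve/\lambda$.

We now add a control $\bs u$ to the drift of \eqref{eq:particles} so that the controlled solution $\widehat\bX$ satisfies $\widehat\bX_t=\bs R_t$. If $t\leq1$, take $\bs u=\bs\beta$. If $t>1$, take $\bs u=0$ before time $t-1$ and
\[
\bs u_s=\bs\beta_s-\frac{\widehat\bX_s-\bs R_s}{t-s}\qquad\text{for }t-1\leq s<t\,.
\]
Convexity then gives $|\widehat\bX_s-\bs R_s|\leq(t-s)|\bX_{t-1}-\bs R_{t-1}|$. In both cases $\mathcal E:=\int_0^t|\bs u_s|^2\dd s$ satisfies $\|\mathcal E^{1/2}\|_{2p}\leq C\ve$.

Switch the control off when its accumulated energy reaches $1$. This changes $\widehat\bX_t$ with probability at most $\PP(\mathcal E>1)\leq(C\ve)^p$, so it changes the law by at most $C\ve$ in $\sH_p$. With the stopped control, put $R=\exp(-2^{-1/2}\int_0^t\bs u\cdot\mathrm d\bs B-\frac14\int_0^t|\bs u|^2\dd s)$. By Girsanov's theorem, $\widehat\bX_t$ has law $\bs\mu_t$ under $R\,\PP$. Since $\E R^2\leq\mathrm e^{1/2}$, the BDG inequality gives
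\[
\sH_p(\PP,R\,\PP)=\|R^{1/p}-1\|_p\leq\|\log R\|_{2p}\,\|1+R^{1/p}\|_{2p}\leq C\ve\,.\qedhere
\]
\end{proof}

The error in the force acting on particle $i$ is
\[
\vt^i_t(\bs x):=\frac1N\sum_{j=1}^N\nabla W(x^i-x^j)-\nabla W*\mu_t(x^i)\,.
\]
Let $\sQ_t:=\mu_t\otimes\Law(X^2_t,\dots,X^N_t)$, and set
\[
\Xi_p:=N^{-\hf}+\sup_{t,f}\Big\|\frac1N\sum_{j=1}^Nf(X^j_t)-\mu_t(f)\Big\|_p\,,\qquad\Theta_p:=\sup_t\big\|\jp{X^1_t}^q\vt^1_t(\bX_t)\big\|_p\,.
\]
Here $f$ ranges over $C_c^\infty(\R^d)$ subject to $|f|\leq\jp\cdot^q$. By dominated convergence, allowing all continuous $f$ with this bound gives the same value. Lemma~\ref{lem:moments} shows that $\Xi_p,\Theta_p\leq C$.

\begin{prop}\label{prop:fluct}
For all $t\geq0$, $\ \Xi_p+\Theta_p+\|\vt^1_t\|_{L^p(\sQ_t)}+\sH_p(\bs\mu_t,\sQ_t)\leq CN^{-1/2}$.
\end{prop}

\begin{proof}
\noindent{\bf Step 1.} Let $\widetilde\bX$ solve \eqref{eq:particles} with $(X^1_0,B^1)$ replaced by an independent copy. It is independent of $Y^1$, so $\bs R_t:=(Y^1_t,\widetilde X^2_t,\dots,\widetilde X^N_t)$ has law $\sQ_t$. The process $\bs R$ is as in Lemma~\ref{lem:girsanov}, with
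\[
\beta^1_t=\vt^1_t(\bs R_t)\,,\qquad\beta^j_t=\tfrac1N\big(\nabla W(\widetilde X^j_t-Y^1_t)-\nabla W(\widetilde X^j_t-\widetilde X^1_t)\big)\quad(j\geq2)\,.
\]
Condition on $Y^1_t=y$ and apply the definition of $\Xi_p$ to $\widetilde\bX$ and to the components of $\nabla W(y-\cdot)$, which are bounded by $L\jp y^q\jp\cdot^q$. The term with $\widetilde X^1_t$ contributes $O(1/N)$. We obtain
\begin{equation}\label{eq:step1}
\big\|\jp{x^1}^q\vt^1_t\big\|_{L^p(\sQ_t)}\leq C\,\Xi_p\,,\qquad\sH_p(\bs\mu_t,\sQ_t)\leq C\,\Xi_{2p}\,,
\end{equation}
where the second bound follows from the first, from $\sum_{j\geq2}\|\beta^j_t\|_{2p}^2\leq C/N$, and from Lemma~\ref{lem:girsanov}. Lemma~\ref{lem:change}{\it(i)} now gives
\begin{equation}\label{eq:theta}
\Theta_p\leq C(\Xi_p+\Xi_{8p}^2)\,.
\end{equation}

\noindent{\bf Step 2.} We show that
\begin{equation}\label{eq:xi}
\Xi_p\leq C(\sigma N)^{-\hf}+C\sigma^{\hf}\Theta_p\qquad\text{for all }\sigma\in(0,1]\,.
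\end{equation}
The process $\bs Y=(Y^1,\dots,Y^N)$ is as in Lemma~\ref{lem:girsanov} with $\beta^i_t=\vt^i_t(\bs Y_t)$. Given $Y^i_t$, this is an average of independent centered variables, apart from the term $j=i$. Hence $\|\beta^i_t\|_{2p}\leq CN^{-1/2}$, and
\begin{equation}\label{eq:sync}
\sup_t\|\bX_t-\bs Y_t\|_p\leq C\,.
\end{equation}

Fix $t$ and $f$, and let $s=(t-\sigma)_+$. For $r\in[s,t]$ put $u_r(x)=\E f(Y^{r,x}_t)$, where $Y^{r,x}$ solves \eqref{eq:mkv} with the given curve $\mu$ and starts from $x$ at time $r$. By \eqref{eq:convex}, the map $x\mapsto Y^{r,x}_{r'}$ is $1$-Lipschitz. Comparison with $Y^1$ then gives $\|Y^{r,x}_t\|_{2q}\leq C\jp x$. The Bismut--Elworthy--Li formula \cite{EL},
\[
\nabla u_r(x)=\frac1{\sqrt2\,(t-r)}\,\E\Big[f(Y^{r,x}_t)\int_r^t(\nabla_xY^{r,x}_{r'})^{\top}\mathrm dB_{r'}\Big]\,,
\]
shows that $|u_r(x)|+\sqrt{t-r}\,|\nabla u_r(x)|\leq C\jp x^q$. By It\^o's formula and the backward equation for $u$,
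\[
f(X^j_t)=u_s(X^j_s)-\int_s^t\nabla u_r(X^j_r)\cdot\vt^j_r(\bX_r)\dd r+M^j\,,\qquad M^j:=\sqrt2\int_s^t\nabla u_r(X^j_r)\cdot\mathrm dB^j_r\,.
\]
We average over $j$ and estimate each term in $L^p$.
\begin{itemize}
\item The time integral is at most $C\sigma^{1/2}\Theta_p$.
\item The identity itself shows that $\|M^j\|_p\leq C$. The martingales are mutually orthogonal, so the BDG inequality, used in both directions, gives $\|\sum_jM^j\|_p^2\leq C\sum_j\|M^j\|_p^2\leq CN$.
\item Replacing $\frac1N\sum_ju_s(X^j_s)$ by $\frac1N\sum_ju_s(Y^j_s)$ costs nothing if $s=0$. Otherwise $t-s=\sigma$, and it costs $C(\sigma N)^{-1/2}$ by the gradient bound, the Cauchy--Schwarz inequality and \eqref{eq:sync}.
\item The variables $u_s(Y^j_s)$ are i.i.d.\ with mean $\mu_t(f)$, so their average is within $CN^{-1/2}$ of it.
\end{itemize}
This proves \eqref{eq:xi}.

\noindent{\bf Step 3.} Take $\sigma=N^{-1/2}$ in \eqref{eq:xi} and use $\Theta_p\leq C$. This gives $\Xi_p\leq CN^{-1/4}$ for every $p$. Hence \eqref{eq:theta} becomes $\Theta_p\leq C\,\Xi_p$. Insert this in \eqref{eq:xi} and choose $\sigma$ so small, independently of $N$, that the last term is at most $\frac12\Xi_p$. We get $\Xi_p\leq CN^{-1/2}$, and the other bounds follow from \eqref{eq:step1} and \eqref{eq:theta}.
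\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:chaos}]
Let
\[
F_t(\bs x):=\frac1N\sum_{j\geq2}\big(\nabla W(x^1-x^j)-\nabla W*\mu^N_t(x^1)\big)\,.
\]
Then $\E_{\sQ_t}[F_t|x^1]=0$ and $|F_t-\vt^1_t|\leq C\,\Xi_2\jp{x^1}^q$. Proposition~\ref{prop:fluct} and Lemma~\ref{lem:change}{\it(ii)} yield $\|\E[F_t(\bX_t)|X^1_t]\|_2\leq C/N$. Consequently
\[
\E[\nabla_{x^1}\Psi(\bX_t)|X^1_t]=(\nabla V+\nabla W*\mu^N_t+e_t)(X^1_t)\qquad\text{with}\quad\|e_t\|_{L^2(\mu^N_t)}\leq C/N\,.
\]
By the mimicking theorem \cite[Corollary~3.7]{BS}, the integrable drift of an It\^o process can be replaced by its conditional mean given the current state without changing the one-time marginals. Thus there is a weak solution of
\[
\mathrm d\bar X_t=-(\nabla V+\nabla W*\mu^N_t+e_t)(\bar X_t)\dd t+\sqrt2\dd\bar B_t
\]
with $\Law(\bar X_t)=\mu^N_t$. Let $\bar Y$ solve \eqref{eq:mkv} with the noise $\bar B$ and $\bar Y_0=\bar X_0$. The last convexity statement in \eqref{eq:convex} gives
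\[
\tfrac12\tfrac{\mathrm d}{\mathrm dt}\|\bar X_t-\bar Y_t\|_2^2\leq-\lambda\|\bar X_t-\bar Y_t\|_2^2+\tfrac CN\|\bar X_t-\bar Y_t\|_2\,,
\]
and so $\|\bar X_t-\bar Y_t\|_2\leq C/(\lambda N)$.
\end{proof}

\section{Numerical approximation of the particle system}\label{sec:time}

\begin{theo}[Time discretization]\label{thm:time}
Under the assumptions of Theorem~\ref{thm:main}, $\ \sup_{k\geq0}W_2(\bs\vr_k,\bs\mu_{k\tau})\leq C\sqrt N\,\tau$.
\end{theo}

Throughout this section $\bX_l$ is the chain \eqref{eq:chain} and $I=\{n_0,\dots,n_0+K\}$ is a block. All constants are independent of $h$, $\theta$ and $I$. A \emph{weight} is a random variable $w\geq1$ with $\|w\|_p\leq C$ for all $p$. \emph{Local weights} are random variables $\Lambda_l\geq1$ with $\E[\Lambda_l^p|\cA_l]\leq C$ for all $p$ and $l$. They need not be adapted and may involve auxiliary randomness.

We study the force one term at a time. Fix a set $J$ of one or two indices, and put $D=d|J|$ and $\xi_l=(X^i_l)_{i\in J}$, also for half-integer $l$. Let $Z^J_l=(Z^i_l)_{i\in J}$. Fix a smooth convex $\Phi:\R^D\to\R$ whose gradient $F=\nabla\Phi$ satisfies $|F|\leq C\jp\cdot^q$, and define
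\[
\omega(x,\ve):=\sup_{|y-x|\leq\ve}|F(y)-F(x)|\,.
\]
The relevant choices of $\Phi$ are $V(x^i)$, $\widetilde W(x^i-x^j)$ and $\frac\kappa2|x^i-x^j|^2$. Indeed,
\begin{equation}\label{eq:decomp}
\nabla_{x^i}\Psi(\bs x)=\nabla V(x^i)+\frac1N\sum_{j\neq i}\nabla\widetilde W(x^i-x^j)-\frac1N\sum_{j\neq i}\kappa(x^i-x^j)
\end{equation}
is a linear combination of the $x^i$-components of such maps $F$, and the absolute values of the coefficients sum to at most $3$.

Let $\Psi_J$ be the sum of those terms of $\Psi$ that involve no index from $J$. It is convex on $\R^{dN}$, and
\[
|\nabla(\Psi-\Psi_J)(\bs x)|^2\leq C\sum_{i\in J}\jp{x^i}^{2q}\cdot\frac1N\sum_{j=1}^N\jp{x^j}^{2q}\,.
\]
By Lemma~\ref{lem:moments}, there is a weight $w$ that dominates $\jp{\xi_l}$, $|F(\xi_l)|$ and $2|\nabla(\Psi-\Psi_J)(\bX_{l+1/2})|$ for all $l\in I$. We have $\bX_{l+1/2}=\prox^{a_l}_{\Psi_J}\big(\bX_l-a_l\nabla(\Psi-\Psi_J)(\bX_{l+1/2})\big)$. The map $\prox^{a_l}_{\Psi_J}$ is $1$-Lipschitz and leaves the coordinates in $J$ unchanged. Hence, for $l\in I$,
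\begin{equation}\label{eq:eta}
\bs\eta_l:=\prox^{a_l}_{\Psi_J}(\bX_l)-\bX_{l+\hf}\qquad\text{satisfies}\qquad|\xi_{l+\hf}-\xi_l|\leq|\bs\eta_l|\leq hw\,.
\end{equation}

The first lemma says that, on average along the chain, $F$ oscillates like a Lipschitz map.

\begin{lem}\label{lem:occ}
Let $\alpha\geq0$ be fixed, let $\bar w$ be a weight, and let $\Lambda_l$ be local weights. For $h\leq\ve\leq2$,
\[
\Big\|\sum_{l\in I}(\bar w\Lambda_l)^\alpha\,\omega(\xi_l,\ve\bar w\Lambda_l)\Big\|_p\leq C\,\frac\ve h\,.
\]
\end{lem}

\begin{proof}
\noindent{\bf Step 1.} We first prove that
\begin{equation}\label{eq:occ}
\Big\|\sum_{l\in I}\omega(\xi_l,\ve)\Big\|_p\leq C\jp\ve^q\,\frac\ve h\qquad\text{for all }\ve\geq h\,.
\end{equation}
Put $s=\pi D\ve^2$, $n=\lceil s/h\rceil$ and $\bar\Phi=\frac1n\sum_{k=1}^nP_{kh}\Phi$. By Lemma~\ref{lem:osc},
\begin{equation}\label{eq:comp}
P_h\omega(\cdot,\ve)\leq\frac2\ve(P_{h+s}\Phi-P_h\Phi)\leq\frac2\ve\cdot\frac{2s}{nh}(P_{(n+1)h}\Phi-P_h\Phi)=4\pi D\,\frac\ve h\,(P_h\bar\Phi-\bar\Phi)\,.
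\end{equation}
The middle inequality holds because $\sigma\mapsto P_{\sigma^2}\Phi(x)$ is nondecreasing and convex on $[0,\infty)$. For $s\geq h$ we use monotonicity and $nh\leq2s$. For $s<h$ we use convexity and $(\sqrt{h+s}-\sqrt h)/(\sqrt{2h}-\sqrt h)\leq2s/h$.

Now write
\[
(P_h\bar\Phi-\bar\Phi)(\xi_{l+\hf})=\big[\bar\Phi(\xi_{l+1})-\bar\Phi(\xi_l)\big]+\big[\bar\Phi(\xi_l)-\bar\Phi(\xi_{l+\hf})\big]+\big[P_h\bar\Phi(\xi_{l+\hf})-\bar\Phi(\xi_{l+1})\big]
\]
and sum over $n_0\leq l<n_0+K$, noting that $|\nabla\bar\Phi|\leq C\jp\ve^q\jp\cdot^q$. The first brackets telescope. The second have $L^p$ norm at most $C\jp\ve^qh$, by \eqref{eq:eta}. The third are martingale differences of $L^p$ norm at most $C\jp\ve^q\sqrt h$. So the sum has $L^p$ norm at most $C\jp\ve^q$.

We have $\E[\omega(\xi_{l+1},\ve)|\cA_l]=P_h\omega(\cdot,\ve)(\xi_{l+1/2})$ and $\|\max_I\omega(\xi_l,\ve)\|_p\leq C\jp\ve^q$. Therefore \eqref{eq:occ} follows from \eqref{eq:comp} and \eqref{eq:burk}.

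\noindent{\bf Step 2.} For integers $j,k\geq1$ let
\[
A_{jk}=\sum_{l\in I}\omega(\xi_l,jk\ve)\,,\qquad A'_{jk}=\sum_{l\in I}\mathbf 1_{\{\lceil\Lambda_l\rceil=k\}}\,\omega(\xi_l,jk\ve)\,.
\]
The conditional Markov inequality gives $\E A'_{jk}\leq Ck^{-M}\E A_{jk}$ for any fixed $M$. Moreover $\E(A'_{jk})^{2p}\leq(\E A'_{jk})^{1/2}(\E A_{jk}^{4p-1})^{1/2}$ and $\PP(\lceil\bar w\rceil=j)\leq Cj^{-M}$. Together with \eqref{eq:occ}, these bounds give
\[
\big\|\mathbf 1_{\{\lceil\bar w\rceil=j\}}A'_{jk}\big\|_p\leq C(jk)^{-\alpha-2}\,\ve/h
\]
once $M$ is large enough. Multiply by $(jk)^\alpha$ and sum over $j,k$.
\end{proof}

The next proposition is the key estimate.

\begin{prop}\label{prop:alt}
There are a weight $\Gamma$ and nonnegative random variables $(e_n)_{n\in I}$, with $e_{n_0}=0$ and $e_n$ measurable with respect to $\cA_{n-1}$ for $n>n_0$, such that for all $n\in I$
\[
\Big|\E\Big[\sum_{l=n_0}^n(-1)^lF(\xi_{l+\hf})\,\Big|\,\bX_n\Big]\Big|\leq\E[\Gamma+e_n|\bX_n]\,,\qquad\|e_n\|_p\leq C\,,\qquad\Big\|\sqrt h\sum_{l\in I}e_l^2\Big\|_p\leq C\,.
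\]
\end{prop}

\begin{proof}
\noindent{\bf Step 1: Euler's transformation.} Put $s_{l,0}=(-1)^lF(\xi_l)$. For $r\geq1$ and $l,l+r\in I$ put
\[
s_{l,r}=2^{-r}\sum_{k=0}^r(-1)^{l+k}\binom rk\big(P_{hk(r-k)/r}F\big)\Big(\xi_l+\frac kr(\xi_{l+r}-\xi_l)\Big)\,,\qquad\delta_{l,r}=\frac{s_{l,r-1}+s_{l+1,r-1}}2-s_{l,r}\,.
\]
Note that $\delta_{l,1}=0$. For $n\in I$, the sums $T_r=\sum_{l=n_0}^{n-r}s_{l,r}$ satisfy
\[
T_{r-1}-T_r=\tfrac12(s_{n_0,r-1}+s_{n-r+1,r-1})+\sum_{l=n_0}^{n-r}\delta_{l,r}\,,\qquad T_{n-n_0}=s_{n_0,n-n_0}\,.
\]
Therefore
\begin{equation}\label{eq:euler}
\sum_{l=n_0}^n(-1)^lF(\xi_l)=\frac12\sum_{r=0}^{n-n_0}(s_{n_0,r}+s_{n-r,r})+\sum_{r=2}^{n-n_0}\sum_{l=n_0}^{n-r}\delta_{l,r}\,.
\end{equation}

\noindent{\bf Step 2: freeing the particles in $J$.} With $\bs\eta_k$ from \eqref{eq:eta}, define
\[
R_{l,r}=\exp\sum_{k=l}^{l+r-1}\Big(\frac{\bs\eta_k\cdot\bs Z_{k+1}}{2h}-\frac{|\bs\eta_k|^2}{4h}\Big)\,.
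\]
Successive conditioning shows that $\E[R_{l,r}|\cA_l]=1$. We claim that
\begin{equation}\label{eq:zero}
\E[\delta_{l,r}R_{l,r}|\bX_l,\bX_{l+r}]=0\,.
\end{equation}
Under $R_{l,r}\PP$, the chain moves between the times $l$ and $l+r$ by \eqref{eq:chain} with $\Psi_J$ in place of $\Psi$. So $\xi$ is a Gaussian random walk there, and its increments are independent of $\bX_l$ and of the paths of the remaining particles. By the formula for the Gaussian bridge, under this measure $s_{l,r}$ is the conditional mean of
\[
\sigma_{l,r}:=2^{-r}\sum_{k=0}^r(-1)^{l+k}\binom rkF(\xi_{l+k})
\]
given $(\xi_l,\xi_{l+r})$. By the Markov property, $s_{l,r-1}$ is the conditional mean of $\sigma_{l,r-1}$ given $(\xi_l,\xi_{l+r-1},\xi_{l+r})$, and $s_{l+1,r-1}$ is that of $\sigma_{l+1,r-1}$ given $(\xi_l,\xi_{l+1},\xi_{l+r})$. Pascal's rule says that $\sigma_{l,r}=\frac12(\sigma_{l,r-1}+\sigma_{l+1,r-1})$, and \eqref{eq:zero} follows. The same description of $\xi$ shows that $\E[|\delta_{l,r}|^2R_{l,r}]\leq C$.

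We have no bound on higher moments of $R_{l,r}$, so we truncate. For $r\leq h^{-1/2}$, define $R'_{l,r}$ like $R_{l,r}$, with $\bs\eta_k\mathbf 1_{\{|\bs\eta_k|\leq h^{3/4}\}}$ in place of $\bs\eta_k$. Then $\E R'_{l,r}=1$ and $\E[(R'_{l,r})^p|\cA_l]\leq\mathrm e^{p^2/4}$. For $r>h^{-1/2}$, put $R'_{l,r}=0$. We claim that
\begin{equation}\label{eq:chi}
\chi_{l,r}:=\E[\delta_{l,r}R'_{l,r}|\bX_l,\bX_{l+r}]\qquad\text{satisfies}\qquad\|\chi_{l,r}\|_p\leq Ch^2\,.
\end{equation}
Let $r\leq h^{-1/2}$ and drop the indices. Outside $E=\{w>h^{-1/4}\}$ we have $R=R'$. Both have mean one, so $\E[R\mathbf 1_E]=\E[R'\mathbf 1_E]\leq C\,\PP(E)^{1/2}$. By \eqref{eq:zero} and the Cauchy--Schwarz inequality,
\[
\E|\chi|\leq\E[|\delta|(R+R')\mathbf 1_E]\leq C\,\PP(E)^{1/4}\leq Ch^{4p}\,.
\]
Also $\|\chi\|_{2p-1}\leq\|\delta R'\|_{2p-1}\leq C$. Now $\E|\chi|^p\leq(\E|\chi|)^{1/2}(\E|\chi|^{2p-1})^{1/2}$ gives \eqref{eq:chi}.

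\noindent{\bf Step 3: size of the terms.} Let $g_k$ be the component of $\bs Z_{k+1}/\sqrt{2h}$ in the direction of $\bs\eta_k$, with $g_k=0$ if $\bs\eta_k=0$. Let $\zeta$ be an independent standard Gaussian vector in $\R^D$. For each $r$ the variables
\[
\Lambda_{l,r}=1+|\zeta|+\max_{1\leq k\leq r}\frac{|Z^J_{l+1}+\dots+Z^J_{l+k}|}{\sqrt{rh}}+\frac1r\sum_{k=l}^{l+r-1}|g_k|+R'_{l,r}
\]
are local weights, with constants independent of $r$. We have
\begin{equation}\label{eq:R}
|1-R'_{l,r}|\leq r\sqrt h\,w\Lambda_{l,r}^2\,.
\end{equation}
This is trivial for $r>h^{-1/2}$. Otherwise \eqref{eq:eta} gives $|\log R'_{l,r}|\leq r\sqrt h\,w\Lambda_{l,r}$, and we use $|1-R'|\leq|\log R'|\max\{1,R'\}$.

By \eqref{eq:eta} and $rh\leq2$, we have $|\xi_{l+k}-\xi_l|\leq3\sqrt{rh}\,w\Lambda_{l,r}$ for $0\leq k\leq r$. Apply Lemma~\ref{lem:bridge} to $s_{l,r}$ and, if $r\geq2$, to $s_{l,r-1}$ and $s_{l+1,r-1}$. For the last of these, also use $\omega(\xi_{l+1},\ve)\leq2\omega(\xi_l,\ve+|\xi_{l+1}-\xi_l|)$. With $\bar w$ a suitable numerical multiple of $w$, we get for $r\geq1$
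\begin{equation}\label{eq:size}
|s_{l,r}|+|\delta_{l,r}|\leq Cr^{-3}\,\E_\zeta\Big[(\bar w\Lambda_{l,r})^6\,\omega\big(\xi_l,\sqrt{rh}\,\bar w\Lambda_{l,r}\big)\Big]\,,
\end{equation}
where $\E_\zeta$ integrates out $\zeta$ only. The oscillation in \eqref{eq:size} is at most $C(\bar w\Lambda_{l,r})^q$. Using this bound, Jensen's inequality, \eqref{eq:R}, and Lemma~\ref{lem:occ} with $\ve=\sqrt{rh}$, we obtain
\begin{equation}\label{eq:sums}
\|s_{l,r}\|_p\leq Cr^{-3}\,,\qquad\Big\|\sqrt h\sum_l|s_{l,r}|^2\Big\|_p\leq Cr^{-\frac{11}2}\,,\qquad\Big\|\sum_l|\delta_{l,r}|\,|1-R'_{l,r}|\Big\|_p\leq Cr^{-\frac32}\,.
\end{equation}
The sums run over those $l$ with $l,l+r\in I$.

\noindent{\bf Step 4: conclusion.} Define $e_n=\sum_{r=1}^{n-1-n_0}|s_{n-1-r,r}|$ and
\[
\Gamma=2w+\sum_{l\in I}\omega(\xi_l,hw)+\sum_{r=1}^K|s_{n_0,r}|+\sum_{r=2}^K\sum_l\big(|\delta_{l,r}|\,|1-R'_{l,r}|+|\chi_{l,r}|\big)\,.
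\]
By Lemma~\ref{lem:occ}, \eqref{eq:chi} and \eqref{eq:sums}, $\Gamma$ is a weight. The bounds on $e_n$ follow from \eqref{eq:sums} and Minkowski's inequality.

By \eqref{eq:eta}, replacing each $F(\xi_{l+1/2})$ by $F(\xi_l)$ costs at most $\sum_I\omega(\xi_l,hw)$. The term $l=n$ is then at most $w$. To the remaining terms we apply \eqref{eq:euler} with $n-1$ in place of $n$. The variable $\delta_{l,r}R'_{l,r}$ is a function of $\bX_l,\dots,\bX_{l+r}$, so for $l+r\leq n$ the Markov property gives
\[
\E[\delta_{l,r}|\bX_n]=\E\big[\delta_{l,r}(1-R'_{l,r})+\chi_{l,r}\,\big|\,\bX_n\big]\,.
\]
Summing over $l$ and $r$ proves the first inequality of the proposition.
\end{proof}

We also need to control the Jacobian of the proximal step. Put
\[
\bs G_n:=\nabla\Psi(\bX_{n+\hf})\,,\qquad\sB_n:=\id-\big(\id+a_n\nabla^2\Psi(\bX_{n+\hf})\big)^{-1}\,.
\]
Both are functions of $\bX_n$, and $\sB_n$ is the Jacobian matrix of $a_n\bs G_n=\bX_n-\prox^{a_n}_\Psi(\bX_n)$. Let $b^i_n\in[0,d]$ be the trace of the $i$th diagonal $d\times d$ block of $\sB_n$. For $n>n_0$ let $\hat b^i_n=\E[b^i_n|\cA_{n-1}]$.

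\begin{lem}\label{lem:trace}
For every $i$, $\ \big\|\sum_{n\in I}b^i_n\big\|_p\leq C$ and $\big\|\max_{n\in I\setminus\{n_0\}}\hat b^i_n\big\|_p\leq C\sqrt h$.
\end{lem}

\begin{proof}
Gaussian integration by parts gives
\[
\hat b^i_n=\frac{a_n}{2h}\,\E[G^i_n\cdot Z^i_n|\cA_{n-1}]=\frac{a_n}{2h}\,\E\big[\big(G^i_n-\nabla_{x^i}\Psi(\bX_{n-1})\big)\cdot Z^i_n\,\big|\,\cA_{n-1}\big]\,.
\]
The first expression is at most $\sqrt{2dh}\;\E[\max_{l\in I}|G^i_l|^2\,|\cA_{n-1}]^{1/2}$, so the second claim follows from Doob's inequality.

For the first claim we use the second expression and \eqref{eq:decomp}. With the local weights $\Lambda_{n-1}=1+|Z^J_n|/\sqrt h$, each term satisfies
\[
|Z^i_n|\,|F(\xi_{n+\hf})-F(\xi_{n-1})|\leq\sqrt h\,\Lambda_{n-1}\,\omega\big(\xi_{n-1},3\sqrt h\,w\Lambda_{n-1}\big)\,.
\]
By Lemma~\ref{lem:occ}, the sum of these terms over $n$ has $L^p$ norm at most $C$. The left inequality in \eqref{eq:burk} gives $\|\sum_n\hat b^i_n\|_p\leq C$. The right inequality and $b^i_n\leq d$ finish the proof.
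\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:time}]
Use the same $\bX_0$ and the same noise for all $\theta$. For regular data $\bX_n$ is continuously differentiable in $\theta$, and we write $\dot\bX_n$ for its derivative. Differentiating $\bX_{n+1/2}+a_n\nabla\Psi(\bX_{n+1/2})=\bX_n$ gives
\[
\dot\bX_{n+1}=(\id-\sB_n)\big(\dot\bX_n-(-1)^nh\,\bs G_n\big)\,,\qquad\dot\bX_0=0\,.
\]
Let $\bs v_n=\E[\dot\bX_n|\bX_n]$. The curve $\theta\mapsto\Law(\bX_n)$ solves the continuity equation with velocity $\bs v_n$. By \cite[Theorem~8.3.1]{AGS}, its $W_2$-length is at most $\int_0^1\|\bs v_n\|_2\dd\theta$. We will show that
\begin{equation}\label{eq:v}
\sup_n\|\bs v_n\|_2\leq C\sqrt N\,h\,.
\end{equation}

Fix a block $I$. Put $\bs m_{n_0-1}=0$ and, for $n\in I$,
\[
\bs m_n=h\,\E\Big[\sum_{l=n_0}^n(-1)^l\bs G_l\,\Big|\,\bX_n\Big]\,,\qquad\bs y_n=\bs v_n+\E[\bs m_{n-1}|\bX_n]\,.
\]
By the Markov property, $\E[A|\bX_{n+1}]=\E[\E[A|\bX_n]\,|\bX_{n+1}]$ for every integrable $\cA_n$-measurable $A$. It follows that $\bs v_n-(-1)^nh\bs G_n=\bs y_n-\bs m_n$, and then that
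\[
\bs y_{n+1}=\E\big[(\id-\sB_n)\bs y_n+\sB_n\bs m_n\,\big|\,\bX_{n+1}\big]\,.
\]
The matrix $\sB_n$ is symmetric, and $0\leq\id-\sB_n\leq(1+\lambda a_n)^{-1}\id$. Convexity of the square, applied in an eigenbasis of $\sB_n$, yields
\begin{equation}\label{eq:y}
\|\bs y_{n+1}\|_2^2\leq(1+\lambda a_n)^{-1}\|\bs y_n\|_2^2+\E[\bs m_n\cdot\sB_n\bs m_n]\,.
\end{equation}

By \eqref{eq:decomp}, Proposition~\ref{prop:alt} and Minkowski's inequality, $|m^i_n|\leq h\,\E[\Gamma^i+e^i_n|\bX_n]$, where $\Gamma^i$ and $e^i_n$ have the properties stated in that proposition. In particular $\|\bs m_n\|_2\leq C\sqrt Nh$. Recall that $b^i_n$ is a function of $\bX_n$ and that $e^i_n$ is $\cA_{n-1}$-measurable. Lemma~\ref{lem:matrix}, Jensen's inequality and Lemma~\ref{lem:trace} therefore give
\begin{align*}
\sum_{n\in I}\E[\bs m_n\cdot\sB_n\bs m_n]&\leq C\sum_{i=1}^N\sum_{n\in I}\E\big[b^i_n|m^i_n|^2\big]\\
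&\leq Ch^2\sum_{i=1}^N\E\Big[(\Gamma^i)^2\sum_{n\in I}b^i_n+\Big(\max_{n\in I\setminus\{n_0\}}\hat b^i_n\Big)\sum_{n\in I}(e^i_n)^2\Big]\leq CNh^2\,.
\end{align*}
We iterate \eqref{eq:y} from $\bs y_{n_0}=\bs v_{n_0}$ and use $\|\bs v_n-\bs y_n\|_2\leq\|\bs m_{n-1}\|_2$. This gives
\[
\|\bs v_n\|_2\leq\prod_{l=n_0}^{n-1}(1+\lambda a_l)^{-\hf}\,\|\bs v_{n_0}\|_2+C\sqrt N\,h\qquad\text{for }n\in I\,.
\]
For $n=n_0+K$ the product is at most $(1+\lambda)^{-1/2}$, because the $a_l$ sum to $Kh\geq1$. Iteration over the blocks proves \eqref{eq:v}.

The values $\theta=1$ and $\theta=0$ correspond to the steps $2h$ and $h$. So at every multiple of $2h$ the laws produced by these two step sizes differ by at most $C\sqrt Nh$ in $W_2$. We sum this bound over $h=\tau/2,\tau/4,\dots$ at the time $k\tau$, and use the convergence of the algorithm for fixed $N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
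Every coupling of $\bs\vr_k$ and $\bs\mu_{k\tau}$ induces $N$ couplings of $\vr^N_k$ and $\mu^N_{k\tau}$, whose quadratic costs add up to its own. Hence
\[
W_2(\vr^N_k,\mu_{k\tau})\leq N^{-\hf}W_2(\bs\vr_k,\bs\mu_{k\tau})+W_2(\mu^N_{k\tau},\mu_{k\tau})\,,
\]
and we apply Theorems~\ref{thm:time} and~\ref{thm:chaos}.
\end{proof}

\section{Comments on optimality, extensions and open problems}\label{sec:comments}

\begin{prop}\label{prop:sharp}
Let $d=1$, $V(x)=W(x)=\frac12x^2$ and $\mu_0=\mathcal N(0,\frac12)$. Then for all $N\geq1$ and $\tau\in(0,1]$
\[
\lim_{k\to\infty}W_2(\vr^N_k,\mu_{k\tau})\geq\frac15\Big(\tau+\frac1N\Big)\,.
\]
\end{prop}

\begin{proof}
The datum is stationary for \eqref{eq:model}. The Hessian of $\Psi$ has eigenvalue $1$ on $(1,\dots,1)$ and eigenvalue $2$ on the orthogonal complement. In an eigendirection with eigenvalue $\alpha$, the variance of the algorithm converges to
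\[
\frac{2\tau}{1-(1+\alpha\tau)^{-2}}=\frac{2(1+\alpha\tau)^2}{\alpha(2+\alpha\tau)}\geq\frac1\alpha+\tau\,.
\]
So $\vr^N_k$ converges to a centered Gaussian with variance at least $\frac12+\frac1{2N}+\tau$. Its distance from $\mu_0$ is the difference of the standard deviations, which is at least $(\tau+\frac1{2N})/(\sqrt2+\sqrt{1/2})$.
\end{proof}

\begin{coro}\label{cor}
Assume {\rm(V)} and {\rm(W)}, and let $N\geq1$ and $\tau\in(0,1]$.
\begin{enumerate}[(i)]
\item If $\mu_0\in\cP_m$, $k\geq1$ and $t\in((k-1)\tau,k\tau]$, then
\[
W_2(\vr^N_k,\mu_t)\leq C\Big(\tau+\frac1N+\frac\tau{\sqrt{k\tau}}\Big)\,.
\]
If the metric slope $|\partial\cF|(\mu_0)$ is finite, the last term can be replaced by $\tau|\partial\cF|(\mu_0)$.
\item If $\mu_0\in\cP_2$, then for every $\nu\in\cP_m$, with $C_\nu$ the constant \eqref{eq:C} for $\nu$,
\[
W_2(\vr^N_k,\mu_{k\tau})\leq C_\nu\Big(\tau+\frac1N\Big)+2(1+\lambda\tau)^{-k}W_2(\mu_0,\nu)\,.
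\]
In particular, the error tends to zero uniformly in $k$ as $\tau\to0$ and $N\to\infty$, at any relative speed.
\end{enumerate}
\end{coro}

\begin{proof}
By \eqref{eq:mkv} and Lemma~\ref{lem:moments}, $W_2^2(\mu_0,\mu_s)\leq Cs$ for all $s$. This bound survives the approximation in Lemma~\ref{lem:reduction}. The metric speed $|\mu'|$ is nonincreasing, is bounded by $|\partial\cF|(\mu_0)$, and satisfies $\frac{\mathrm d}{\mathrm ds}\cF[\mu_s]=-|\mu'|^2(s)$, see \cite[Theorem~2.4.15]{AGS}. Integrating \eqref{eq:evi} with $\nu=\mu_s$ gives
\[
\frac{s^2}2|\mu'|^2(s)\leq\int_0^s\big(\cF[\mu_r]-\cF[\mu_s]\big)\dd r\leq\frac12W_2^2(\mu_0,\mu_s)\,.
\]
Hence $|\mu'|(s)\leq Cs^{-1/2}$. Part {\it(i)} follows by integrating the speed over $[t,k\tau]$. For {\it(ii)}, apply Theorem~\ref{thm:main} to the datum $\nu$ and use the contractivity of the flow and of the algorithm.
\end{proof}

Some questions are left open.
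\begin{enumerate}[\it (i)]
\item We have not computed the exponents $m(q)$ and $c(q)$, and the values produced by the proof are large. The best moment condition and the best power of $d$ remain to be found.
\item Theorem~\ref{thm:chaos} removes the smallness condition of \cite{LLF,AL} for the one-particle marginal of \eqref{eq:particles} in $W_2$. We make no claim about the relative entropy of several particles, which is the quantity studied there.
\item Unlike the argument of \cite{BCEM}, both parts of our proof use the diffusion. They do not cover \eqref{eq:model} without the Laplacian, nor singular interactions such as the Keller--Segel kernel.
\end{enumerate}

\section*{Appendix}
\renewcommand{\thesection}{A}
\setcounter{lem}{0}

In the first two lemmas $\Phi$, $F$ and $\omega$ are as in Section~\ref{sec:time}, and $\zeta$ is a standard Gaussian vector in $\R^D$.

\begin{lem}\label{lem:osc}
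For $x\in\R^D$, $\ve>0$ and $s=\pi D\ve^2$ we have $\omega(x,\ve)\leq\frac2\ve(P_s\Phi-\Phi)(x)$.
\end{lem}

\begin{proof}
The function $\phi(z)=\Phi(x+z)-\Phi(x)-F(x)\cdot z$ is convex and nonnegative. For $|z|\leq\ve$ and a unit vector $e$ we have $\ve\,e\cdot\nabla\phi(z)\leq\phi(z+\ve e)$. Thus $\ve\,\omega(x,\ve)\leq\max_{|z|\leq2\ve}\phi(z)$.

The ball of radius $2\ve$ lies in the convex hull of the points $\pm2\ve\sqrt D\,e_k$, where $(e_k)$ is the standard basis. The conditional mean of $\sqrt{2s}\,\zeta$ given the sign of $\zeta_k$ is $\pm\sqrt{4s/\pi}\,e_k=\pm2\ve\sqrt D\,e_k$. By Jensen's inequality,
\[
\phi(2\ve\sqrt D\,e_k)+\phi(-2\ve\sqrt D\,e_k)\leq2\,\E\phi(\sqrt{2s}\,\zeta)=2(P_s\Phi-\Phi)(x)\,.\qedhere
\]
\end{proof}

\begin{lem}\label{lem:bridge}
Let $x,y\in\R^D$, let $r\geq1$ be an integer, and put $u=|y-x|/\sqrt{rh}$ and $\gamma(t)=(P_{rht(1-t)}F)(x+t(y-x))$. Then
\[
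\Big|2^{-r}\sum_{k=0}^r(-1)^k\binom rk\gamma\Big(\frac kr\Big)\Big|\leq Cr^{-3}\Omega\,,\qquad\Omega:=\E\Big[(1+u+|\zeta|)^6\,\omega\big(x,\sqrt{rh}\,(u+|\zeta|)\big)\Big]\,.
\]
\end{lem}

\begin{proof}
Let $\varphi_t$ be the Gaussian density with mean $t(y-x)/\sqrt{rh}$ and covariance $2t(1-t)\,\id$. Then
\[
\gamma(t)-F(x)=\int\big(F(x+\sqrt{rh}\,z)-F(x)\big)\varphi_t(z)\dd z\,,
\]
so $|\gamma-F(x)|\leq\Omega$ on $[0,1]$. The coefficients of the sum add up to zero, and this settles the case $r<24$.

For $t\in[\frac18,\frac78]$, the first three $t$-derivatives of $\log\varphi_t(z)$ are bounded by a numerical multiple of $D+(u+|z|)^2$. Differentiating under the integral gives $|\gamma'''|\leq C\Omega$ on this interval.

Let $r\geq24$. Write the $r$th difference as the $(r-3)$rd difference of the third difference
\[
\Delta(k)=\gamma(\tfrac kr)-3\gamma(\tfrac{k+1}r)+3\gamma(\tfrac{k+2}r)-\gamma(\tfrac{k+3}r)\,.
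\]
The quantity to be estimated is then at most $\frac18\E|\Delta(S)|$, where $S$ is binomial with parameters $r-3$ and $\frac12$. If $S\in[\frac r8,\frac{3r}4]$, then $|\Delta(S)|\leq Cr^{-3}\Omega$. By Hoeffding's inequality the opposite event has exponentially small probability in $r$, and on it $|\Delta(S)|\leq8\Omega$.
\end{proof}

\begin{lem}\label{lem:matrix}
Let the potentials be regular, $a\geq0$, $\bs x\in\R^{dN}$ and $\sB=\id-(\id+a\nabla^2\Psi(\bs x))^{-1}$. Let $b^i$ be the trace of the $i$th diagonal block of $\sB$. Then
\[
\bs z\cdot\sB\bs z\leq32\Big(1+\frac\kappa\lambda\Big)\sum_{i=1}^Nb^i|z^i|^2\qquad\text{for all }\bs z\in\R^{dN}\,.
\]
\end{lem}

\begin{proof}
With $H=\nabla^2\Psi(\bs x)$ we have
\begin{equation}\label{eq:min}
\bs z\cdot\sB\bs z=\min_{\bs y}\big\{|\bs z-\bs y|^2+a\,\bs y\cdot H\bs y\big\}\,.
\end{equation}
The matrices $A_i=\nabla^2V(x^i)$ and $A_{ij}=\frac1N\nabla^2\widetilde W(x^i-x^j)$ are positive semidefinite. Put
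\[
Q(\bs y)=\sum_iy^i\cdot A_iy^i+\sum_{i<j}(y^i-y^j)\cdot A_{ij}(y^i-y^j)\,,\qquad t_i=a\tr\Big(A_i+\sum_{j\neq i}A_{ij}\Big)\,.
\]
Then
\[
\bs y\cdot H\bs y\leq Q(\bs y)\leq\bs y\cdot H\bs y+\kappa|\bs y|^2\leq\Big(1+\frac\kappa\lambda\Big)\bs y\cdot H\bs y\qquad\text{and}\qquad aQ(\bs y)\leq2\sum_it_i|y^i|^2\,.
\]
In \eqref{eq:min} take $y^i=z^i$ if $t_i\leq1$, and $y^i=0$ otherwise. This gives $\bs z\cdot\sB\bs z\leq2\sum_i\min\{1,t_i\}|z^i|^2$.

It remains to show that $\min\{1,t_i\}\leq16(1+\kappa/\lambda)b^i$. We may assume that $b^i\leq\frac1{16}$. Let $\bs y_1,\dots,\bs y_d$ be the minimizers in \eqref{eq:min} for the $d$ basis vectors of the $i$th block. Let $U_j$ be the matrix with columns $y^j_1,\dots,y^j_d$. In terms of the Frobenius norm,
\[
b^i=|\id-U_i|^2+\sum_{j\neq i}|U_j|^2+a\sum_{k=1}^d\bs y_k\cdot H\bs y_k\,.
\]
Hence each of the matrices $U_i$ and $U_i-U_j$, $j\neq i$, is within $\frac12$ of the identity. Any such matrix $U$ satisfies $\tr(U^\top AU)\geq\frac14\tr A$ for $A\geq0$. Therefore
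\[
\Big(1+\frac\kappa\lambda\Big)b^i\geq a\sum_{k=1}^dQ(\bs y_k)\geq\frac{t_i}4\,.\qedhere
\]
\end{proof}

\end{document}
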